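# What the Singular Vectors of a Rank Revealing *QR* Algorithm Determine

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Chan's rank revealing *QR* algorithm computes the smallest singular value and vector of each of $r$ nested sets of columns of an $m$ by $n$ matrix $A$. Its error bounds depend on the conditioning of these vectors, which can deteriorate exponentially with $r$. We ask what the pairs themselves, assumed exact, determine about $A$. All matrices with given pairs are described, and the best bounds on the $r$ smallest singular values that this information allows are derived. If the remaining columns have smallest singular value at least $\beta>0$, with $\beta$ no less than the computed values, then the bounds $\ell\le\sigma\le u$ satisfy $u^2-\ell^2\le u^2\ell^2/\beta^2$. For $\sigma<\beta$, the corresponding right singular vector of $A$ lies within $\sigma^2/\beta^2$ of the span of the computed vectors. Neither estimate involves $n$, $r$, or the conditioning of the vectors. Consequently, for every $A$ and every $1\le\rho<n$, at most $2\rho$ steps of the unmodified algorithm enclose each of the $\rho+1$ smallest singular values within a factor $O(\sqrt{n\rho})$.

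## 1. INTRODUCTION

Let $A$ be a real $m$ by $n$ matrix $(m\ge n)$ with singular values $\sigma_1\ge\cdots\ge\sigma_n$. Chan's Algorithm RRQR [1] looks for a permutation $\Pi$ such that the factorization $A\Pi=QR$ displays the small singular values of $A$. Let $r$ be the number of steps and put $k=n-r$. For $i=n,n-1,\dots,k+1$, the algorithm computes the smallest singular value $\delta_i$ of the first $i$ columns and a corresponding right singular vector $w_i$. It then moves to position $i$ the column at which $w_i$ is largest in absolute value, a rule also used by Foster [6].

Padded with zeros and permuted along with the columns, the vectors $w_i$ form an $n$ by $r$ matrix $W$, whose last $r$ rows are a triangular matrix $W_2$. If $R_{22}$ is the trailing $r$ by $r$ block of $R$, then [1, Sections 3 and 4]

$$\delta_{k+1}\le\sigma_{k+1}\le\|R_{22}\|\le\sqrt r\,\|W_2^{-1}\|\,\delta_{k+1}. \tag{1.1}$$

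Chan and Hansen [2] showed that the range of $W$ approximates the numerical null space of $A$. Their bound for the sine of the angle is essentially

$$\sqrt r\,\|W_2^{-1}\|\,\sigma_{k+1}/\sigma_k. \tag{1.2}$$

The *a priori* bound for $\|W_2^{-1}\|$ grows like $2^r$, which is why the guarantee in [1] is restricted to low rank deficiency. The difficulty is real, as the following example, constructed in Section 7, shows.

EXAMPLE 1. For $r=42$ and any $n>r$, there is a matrix with $\sigma_{k+1}\approx10^{-3}$ on which the algorithm returns $\delta_{k+1}<2\times10^{-10}$. Thus (1.1) cannot decide the numerical rank for any tolerance in a range of more than six orders of magnitude. Nevertheless the pairs $(\delta_i,w_i)$, together with $\delta_k$, fix $\sigma_{k+1}$ to a relative error below $10^{-6}$.

In [1] the matrix $W$ is only a device for the proofs. The example suggests asking exactly what the pairs $(\delta_i,w_i)$ determine about $A$. We shall answer this question completely, assuming, as the theorems of [1] do, that the pairs are exact. It turns out that $\|W_2^{-1}\|$ can be removed from the estimates for both the singular values and the null space. Even when its permutation is poor, the algorithm collects enough information to reveal the rank, at the price of at most doubling the number of steps.

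Earlier work dealt with the exponential factor by changing the permutation. Hong and Pan [10] proved that permutations with factors of order $\sqrt{nr}$ exist. Chandrasekaran and Ipsen [3] and Gu and Eisenstat [9] computed such permutations by interchanges; see also [4]. When $\|R_{22}\|$ is below the smallest singular value of the leading block, further orthogonal sweeps over $R$ give estimates of second order [12]. These methods work on all of $R$. Our bounds are also of second order, but they need no condition on $R_{22}$, use only the pairs and one more number, and cannot be improved with that information. In this last respect they resemble Lehmann's optimal intervals [14, Chapter 10], which use residual vectors instead. Matrices with prescribed eigenvalues for all leading principal submatrices were studied in [15]; here one eigenvalue and its vector are prescribed for each.

Section 2 describes all matrices with given pairs. Section 3 treats the null space and Section 4 the singular values. Section 5 combines these results with the pivoting rule to obtain a guarantee for arbitrary rank deficiency. Computation and the role of exactness are discussed in Section 6, and examples are given in Section 7.

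We write $\|\cdot\|$ for the 2-norm, $(x)_i$ for the $i$th component of $x$, and $X\preceq Y$ if $Y-X$ is positive semidefinite. The span of the first $i$ coordinate vectors $e_1,\dots,e_i$ of $\mathbb R^n$ is $E_i$, with $E_0=\{0\}$.

## 2. RECOVERING THE MATRIX

Fix $1\le r\le n$ and $k=n-r$. A *record* consists of numbers

$$\beta\ge\delta_{k+1}\ge\cdots\ge\delta_n\ge0$$

and unit vectors $w_i\in E_i$ with $(w_i)_i\ne0$, for $k<i\le n$. We put $W=[w_{k+1},\dots,w_n]$ and denote its range by $\mathcal W$. A matrix $B$ with $n$ columns *fits* the record if

(1) $\|Bw_i\|=\delta_i$, and $\|Bx\|\ge\delta_i\|x\|$ for all $x\in E_i$, for $k<i\le n$;

(2) $\|Bx\|\ge\beta\|x\|$ for all $x\in E_k$.

Later steps of Algorithm RRQR do not change the set of the first $i$ columns. Hence $r$ steps produce a record which $A\Pi$ fits [1, Lemma 3.2]. One may take $\beta=\delta_{k+1}$ at no cost or, if $k\ge1$, the smallest singular value $\delta_k$ of the first $k$ columns. From now on we write $A$ for $A\Pi$, and $M=A^TA$. The pivoting rule gives the further property

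$$|(w_i)_i|=\|w_i\|_\infty, \tag{2.1}$$

which our proofs do not use until Section 5.

Every $x\in\mathbb R^n$ has a unique decomposition

$$x=p_k+p_{k+1}+\cdots+p_n,\qquad p_k\in E_k,\quad p_i=c_iw_i\quad(i>k). \tag{2.2}$$

For $k\le t\le n$, let $P_tx=p_k+\cdots+p_t$. Thus $P_t$ is the oblique projector onto $E_t$ along $w_{t+1},\dots,w_n$. Put $a_k=\beta^2$, $a_i=\delta_i^2$ for $k<i\le n$, and $a_{n+1}=0$, and define

$$M_0=\sum_{t=k}^n(a_t-a_{t+1})P_t^TP_t. \tag{2.3}$$

This matrix depends only on the record. Expanding the squares gives

$$x^TM_0x=\sum_{i,j=k}^n\min(a_i,a_j)\,p_i^Tp_j. \tag{2.4}$$

THEOREM 2.1. *A matrix $B$ fits a record if and only if*

$$B^TB=M_0+P_k^TSP_k \tag{2.5}$$

*for some symmetric positive semidefinite $S$.*

*Proof.* Suppose that $B$ fits, and write $x_t=P_tx$. For $t>k$, the quadratic form $\|Bz\|^2-a_t\|z\|^2$ is nonnegative on $E_t$ and vanishes at $w_t$. Its value on $E_t$ is therefore unchanged by adding a multiple of $w_t$. Since $x_t=x_{t-1}+c_tw_t$,

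$$\|Bx_t\|^2-a_t\|x_t\|^2=\|Bx_{t-1}\|^2-a_t\|x_{t-1}\|^2. \tag{2.6}$$

Summing over $t=k+1,\dots,n$ and using $x_n=x$, we get

$$\|Bx\|^2=\sum_{t=k}^n(a_t-a_{t+1})\|x_t\|^2+\left(\|Bx_k\|^2-\beta^2\|x_k\|^2\right). \tag{2.7}$$

The last term is a nonnegative quadratic form in $x_k\in E_k$, so (2.5) holds.

Conversely, assume (2.5), and let $x\in E_i$ with $i\ge k$. Then $P_tx=x$ for all $t\ge i$, and these terms of (2.3) contribute exactly $a_i\|x\|^2$ to $\|Bx\|^2$. All other terms of (2.5) are nonnegative. If $i>k$ and $x=w_i$, they vanish, because $P_tw_i=0$ for $t<i$. Hence $B$ fits. ∎

Two consequences are immediate. First, if $r=n$ then $P_k=0$ and $A^TA=M_0$. *A complete run of the algorithm determines $A^TA$.*

Second, *every record occurs*, since $M_0^{1/2}$ fits it. If (2.1) holds, the record is a possible output of the algorithm on this matrix. If $a_{i-1}>a_i$, the proof shows that the minimizer $w_i$ is unique up to sign. So when the $a_i$ $(k\le i\le n)$ are distinct and the maxima in (2.1) are strict, the algorithm is forced to discard the columns $n,n-1,\dots,k+1$ in this order.

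The theorem also turns the inequalities $\delta_i\le\sigma_i$ into a single matrix inequality.

COROLLARY 2.1. *Let $A$ fit the record. Let $z_n,z_{n-1},\dots,z_{k+1}$ be obtained by orthonormalizing $w_n,w_{n-1},\dots,w_{k+1}$ in this order, and let $Z=[z_{k+1},\dots,z_n]$. Then*

$$A^TA\succeq\beta^2(I-ZZ^T)+\sum_{i>k}\delta_i^2z_iz_i^T.$$

*Proof.* Since $x-P_tx$ lies in the span of $z_{t+1},\dots,z_n$, we have $\|P_tx\|^2\ge\|x\|^2-\sum_{i>t}(z_i^Tx)^2$. Substitution in (2.3) gives

$$\|Ax\|^2\ge\beta^2\|x\|^2-\sum_{i>k}(\beta^2-\delta_i^2)(z_i^Tx)^2.\qquad∎$$

## 3. CAPTURING THE NUMERICAL NULL SPACE

Corollary 2.1 already shows that $\beta\operatorname{dist}(x,\mathcal W)\le\|Ax\|$ for every $x$. For sharper results we need a point of $\mathcal W$ that is close to $x$ and on which $A$ is also small. Such a point is found by damping the coefficients in (2.2).

LEMMA 3.1. *Let $A$ fit a record with $\beta>0$. For $x$ as in (2.2), put*

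$$y=\sum_{i>k}\left(1-\delta_i^2/\beta^2\right)c_iw_i\in\mathcal W.$$

*Then*

$$\|Ay\|^2+\beta^2\|x-y\|^2\le\|Ax\|^2. \tag{3.1}$$

*Proof.* By scaling we may assume $\beta=1$. Then $0\le a_i\le a_k=1$, and

$$y=\sum_{i=k}^n(1-a_i)p_i,\qquad x-y=\sum_{i=k}^na_ip_i.$$

By Theorem 2.1, $\|Ax\|^2\ge x^TM_0x$, and $\|Ay\|^2=y^TM_0y$ because $P_ky=0$. By (2.4),

$$x^TM_0x-y^TM_0y-\|x-y\|^2=\sum_{i,j=k}^nK_{ij}\,p_i^Tp_j, \tag{3.2}$$

where, with $a=\min(a_i,a_j)$ and $b=\max(a_i,a_j)$,

$$K_{ij}=a-(1-a)(1-b)a-ab=a^2(1-b).$$

This vanishes if $a_i=1$ or $a_j=1$. Otherwise

$$K_{ij}=(1-a_i)(1-a_j)\min\{g(a_i),g(a_j)\},$$

because $g(a)=a^2/(1-a)$ is increasing on $[0,1)$. The right side of (3.2) therefore equals

$$\int_0^\infty\Big\|\sum_{i:\ a_i<1,\ g(a_i)>\tau}(1-a_i)p_i\Big\|^2d\tau\ \ge0.\qquad∎$$

The vectors $p_i$ can be exponentially larger than $x$. The proof avoids a factor $\|W_2^{-1}\|$ because it never estimates them individually.

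We next use the fact that the vectors $w_i$ are not affected by a shift of $M$. The variational step in the proof is familiar from the theory of subspace correction methods [16].

THEOREM 3.1. *Let $A$ fit the record. For every real $s<\sigma_n^2$,*

$$0\preceq(M-sI)^{-1}-W\left[W^T(M-sI)W\right]^{-1}W^T\preceq\frac1{\beta^2-s}\,I. \tag{3.3}$$

*Proof.* Note that $\sigma_n=\delta_n\le\beta$. The matrix $(M-sI)^{1/2}$ fits the record with the same vectors and with $a_i$ replaced by $a_i-s$ for $k\le i\le n$. It is therefore enough to treat the case where $s=0$ and $M$ is positive definite. For any $b\in\mathbb R^n$,

$$b^TM^{-1}b=\max_{x\in\mathbb R^n}\left(2b^Tx-\|Ax\|^2\right),$$

$$b^TW(W^TMW)^{-1}W^Tb=\max_{y\in\mathcal W}\left(2b^Ty-\|Ay\|^2\right).$$

This proves the left inequality. For given $x$, choose $y$ by Lemma 3.1. Then

$$2b^Tx-\|Ax\|^2\le\left(2b^Ty-\|Ay\|^2\right)+\left(2b^T(x-y)-\beta^2\|x-y\|^2\right).$$

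The last bracket is at most $\|b\|^2/\beta^2$, which proves the right inequality. ∎

Let $\mathcal V_j$ be the span of orthonormal right singular vectors of $A$ for $\sigma_j,\dots,\sigma_n$, and define

$$\sin\theta_j=\max\{\operatorname{dist}(x,\mathcal W):x\in\mathcal V_j,\ \|x\|=1\}.$$

COROLLARY 3.1. *If $A$ fits the record and $\sigma_j<\beta$, then*

$$\sin\theta_j\le\frac{\sigma_j^2-\sigma_n^2}{2\beta^2-\sigma_j^2-\sigma_n^2}\le\frac{\sigma_j^2}{\beta^2}. \tag{3.4}$$

*Proof.* Assume $\epsilon=\sin\theta_j>0$. Choose unit vectors $x\in\mathcal V_j$ and $q\perp\mathcal W$ with $q^Tx=\epsilon$. Fix $s<\sigma_n^2$ and put $b=(M-sI)x$. Then $b\in\mathcal V_j$, so $q^Tb\le\epsilon\|b\|$, and $\|b\|\le\sigma_j^2-s$.

Let $D$ be the matrix in the middle of (3.3), and let $\alpha=1/[2(\beta^2-s)]$. Then $\|D-\alpha I\|\le\alpha$. Since $q^TW=0$,

$$\epsilon=q^TDb\le\alpha\,q^Tb+\alpha\|b\|\le\alpha(1+\epsilon)(\sigma_j^2-s).$$

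Hence $\epsilon\le(\sigma_j^2-s)/(2\beta^2-\sigma_j^2-s)$. Letting $s\to\sigma_n^2$ gives the first inequality. The second holds because this quotient decreases with $s$ and is at most $\sigma_j^2/\beta^2$ at $s=0$. ∎

With $\beta=\delta_k$ and $j=k+1$, the bound (3.4) is never larger than the *square* of (1.2). To see this, adjoin to $\mathcal W$ a vector of $E_k$ at which $\delta_k$ is attained. On the resulting space of dimension $r+1$ the last term of (2.7) vanishes, so $\sigma_k\le\delta_k\max_t\|P_t\|$. Now $\|P_n\|=1$, and for $k\le t<n$ we have $\|P_t\|=\|I-P_t\|\le\sqrt r\,\|W_2^{-1}\|$. Thus $\sigma_{k+1}/\delta_k$ is at most (1.2).

It is also useful to compare $W$ with the customary null space basis

$$N=\begin{pmatrix}-R_{11}^{-1}R_{12}\\ I\end{pmatrix},$$

formed from the first $k$ rows $(R_{11},R_{12})$ of $R$. For $A$ of full rank, (3.3) with $s=0$ and with $N$ in place of $W$ follows from the usual formula for the inverse of a block matrix. Theorem 3.1 says that $W$ has the same property, and has it for all shifts at once. In particular, if $\sigma_{k+1}=\cdots=\sigma_n<\beta$, as for a low rank covariance matrix plus white noise, then $\mathcal W$ is exactly the singular subspace. The range of $N$ in general is not, unless $\sigma_n=0$.

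## 4. BOUNDING THE SINGULAR VALUES OPTIMALLY

Let $\ell_1\ge\cdots\ge\ell_n$ be the square roots of the eigenvalues of $M_0$. Let $u_{k+1}\ge\cdots\ge u_n$ be the singular values of $AZ$, where $Z$ is an orthonormal basis of $\mathcal W$. The $u_j^2$ are the Ritz values of $M$ on $\mathcal W$. By (2.4) and (2.5), they are the eigenvalues of the pencil $H-\lambda\Gamma$, where

$$\Gamma_{ij}=w_i^Tw_j,\qquad H_{ij}=\min(\delta_i^2,\delta_j^2)\,w_i^Tw_j\qquad(k<i,j\le n). \tag{4.1}$$

Thus both sets of numbers depend only on the record.

THEOREM 4.1. *Fix a record and an index $j>k$.*

(1) *Every matrix $A$ that fits the record satisfies $\delta_j\le\ell_j\le\sigma_j\le u_j$.*

(2) *For every $s\le\delta_n^2$,*

$$(\beta^2-s)(u_j^2-\ell_j^2)\le(u_j^2-s)(\ell_j^2-s). \tag{4.2}$$

*In particular, if $\beta>0$, then*

$$u_j^2\le\left(1+\frac{u_j^2}{\beta^2}\right)\ell_j^2,\qquad\text{equivalently}\qquad\ell_j^2\ge\left(1-\frac{\ell_j^2}{\beta^2}\right)u_j^2. \tag{4.3}$$

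(3) *The number $\ell_j$, and every number strictly between $\ell_j$ and $u_j$, is the $j$th singular value of some matrix that fits the record.*

*Proof.* We have $M\succeq M_0$ by Theorem 2.1, so $\sigma_j\ge\ell_j$. The minimax principle gives $\sigma_j\le u_j$. Corollary 2.1, applied to $M_0^{1/2}$, gives $\ell_j\ge\delta_j$.

For (2), let $s<\delta_n^2$ and apply Theorem 3.1 to $M_0^{1/2}$. The matrix subtracted in (3.3) has the eigenvalues $1/(u_i^2-s)$, for $i>k$, and $k$ zeros. By Weyl's inequality,

$$\frac1{\ell_j^2-s}\le\frac1{u_j^2-s}+\frac1{\beta^2-s}.$$

This is (4.2), and the case $s=\delta_n^2$ follows by continuity. Setting $s=0$ gives (4.3).

For (3), let $B_\tau=(M_0+\tau P_k^TP_k)^{1/2}$ with $\tau\ge0$. Each $B_\tau$ fits the record. Its $j$th singular value is continuous in $\tau$ and equals $\ell_j$ at $\tau=0$. Moreover, $B_\tau^2$ is the matrix (2.3) for the record in which $\beta^2$ is replaced by $\beta^2+\tau$, and this replacement does not change $u_j$. By (1) and (2), for $\tau>0$,

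$$0\le u_j^2-\sigma_j(B_\tau)^2\le\frac{u_j^4}{\beta^2+\tau}.$$

So $\sigma_j(B_\tau)\to u_j$ as $\tau\to\infty$, and every intermediate value is taken. ∎

By (3), no smaller closed interval for $\sigma_j$ can be deduced from the record. If a tolerance lies strictly between $\ell_j$ and $u_j$, then there are two matrices with this record and different numerical ranks. By (2), the interval is narrow whenever $\sigma_j$ is small compared with $\beta$. No separation between $\delta_{k+1}$ and $\beta$ is required, and $\delta_j$ may be far below $\sigma_j$. We show in Section 7 that (4.3) is sharp, even for records that satisfy (2.1).

## 5. REVEALING RANK DEFICIENCY OF ANY DIMENSION

It remains to show that $\beta$ becomes large enough after a moderate number of steps. This is where the pivoting rule enters. We use a determinant argument of the kind found in the analysis of other greedy methods [5, 7]. For integers $1\le\rho<r\le n$, define $\kappa\ge1$ by

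$$\kappa^2=\frac{nr}{r-\rho}\left(\frac{r(r+1)}{2\rho}\right)^{\rho/(r-\rho)}. \tag{5.1}$$

For $r=2\rho$ this is $\kappa^2=2n(2\rho+1)$.

LEMMA 5.1. *If the record satisfies (2.1), then $u_{n-\rho}\le\kappa\,\delta_{k+1}$.*

*Proof.* Let $A$ fit the record, and let $\pi_p(X)$ be the product of the $p$ largest singular values of $X$. We use $\pi_p(X)\le(\|X\|_F^2/p)^{p/2}$ and Horn's inequality $\pi_p(XY)\le\pi_p(X)\pi_p(Y)$ [11, Theorem 3.3.4].

Let $\hat W$ have the columns $w_i/(w_i)_i$. By (2.1) its entries are at most one in absolute value, so

$$\|A\hat W\|_F^2\le rn\,\delta_{k+1}^2.$$

Its last $r$ rows form a unit triangular matrix $L$ with $\|L\|_F^2\le r(r+1)/2$. Write $\hat W=ZG$. Then $G^TG=\hat W^T\hat W\succeq L^TL$. With $p=r-\rho$, and because $\det L=1$,

$$\pi_p(G^{-1})\le\pi_p(L^{-1})=\pi_\rho(L)\le\left(\frac{r(r+1)}{2\rho}\right)^{\rho/2}.$$

The $p$ largest singular values of $AZ=(A\hat W)G^{-1}$ are $u_{k+1},\dots,u_{n-\rho}$. Therefore

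$$u_{n-\rho}^{\,p}\le\left(\frac{rn\,\delta_{k+1}^2}{p}\right)^{p/2}\left(\frac{r(r+1)}{2\rho}\right)^{\rho/2},$$

and we take $p$th roots. ∎

THEOREM 5.1. *Let $A$ be any real $m$ by $n$ matrix, $m\ge n$, and let $1\le\rho<r\le n$. Run $r$ steps of Algorithm RRQR with exact singular vectors. Then, for $n-\rho\le j\le n$,*

$$\ell_j\le\sigma_j\le u_j\le\sqrt{1+\kappa^2}\;\ell_j. \tag{5.2}$$

*If moreover $\kappa\sigma_j<\sigma_{n-\rho}$, then with $\omega_j=\kappa\sigma_j/\sigma_{n-\rho}$,*

$$\ell_j\ge\sqrt{1-\omega_j^2}\;u_j,\qquad\sin\theta_j\le\omega_j^2. \tag{5.3}$$

*Proof.* By Lemma 5.1, $u_j\le u_{n-\rho}\le\kappa\beta$. If $\beta=0$, all terms of (5.2) vanish. Otherwise (5.2) follows from the first form of (4.3).

The lemma also gives $\sigma_{n-\rho}\le\kappa\beta$. Under the additional hypothesis, therefore, $\beta>0$ and $\ell_j/\beta\le\sigma_j/\beta\le\omega_j<1$. Now (5.3) follows from the second form of (4.3) and from (3.4). ∎

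If $2\rho\le n$, then $2\rho$ steps give the factor $\sqrt{1+2n(2\rho+1)}$ in (5.2). If $2\rho>n$, then $n$ steps give $\ell_j=\sigma_j=u_j$ for all $j$. More steps reduce the dependence on $\rho$. For instance, if $r=(q+1)\rho\le n$ with $q=\lceil\log_2(\rho+1)\rceil$, then

$$\kappa^2\le n(1+1/q)\left[(q+1)^2(\rho+1)\right]^{1/q}\le16n.$$

Suppose now that $A$ is nearly rank $\rho$ deficient, in the sense that $\sigma_{n-\rho}>2\kappa\,\sigma_{n-\rho+1}$. Then (5.2) and (5.3) give

$$u_{n-\rho+1}\le\frac{\sigma_{n-\rho}}{\sqrt3\,\kappa}<\frac{\sigma_{n-\rho}}{\sqrt{1+\kappa^2}}\le\ell_{n-\rho}.$$

The computed intervals thus certify the gap. With $r=2\rho$, a gap of order $\sqrt{n\rho}$ suffices, however large $\rho$ is. Since the steps do not depend on $\rho$, it need not be known in advance.

These results do not improve the triangular factor that the algorithm produces. The record does, however, contain enough information to choose a better permutation, by selecting rows of an approximate null space basis as in [8]. We use the following result of Osinsky [13]. If $X\in\mathbb R^{n\times\rho}$ has orthonormal columns, then in $O(n\rho^2)$ operations one can find $\rho$ rows forming a matrix $X_2$ with $\|X_2^{-1}\|\le\sqrt{1+\rho(n-\rho)}$.

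COROLLARY 5.1. *Under the hypotheses of Theorem 5.1, one can compute from the record alone a column permutation whose QR factorization has a trailing $\rho$ by $\rho$ block $R_{22}'$ with*

$$\|R_{22}'\|\le\sqrt{1+\rho(n-\rho)}\;u_{n-\rho+1}\le\sqrt{1+\rho(n-\rho)}\,\sqrt{1+\kappa^2}\;\sigma_{n-\rho+1}.$$

*Proof.* The pencil (4.1) yields orthonormal Ritz vectors $X\in\mathbb R^{n\times\rho}$ with $\|AX\|=u_{n-\rho+1}$. Select $X_2$ as above, and move the corresponding columns of $A$ to the end. As in [1, Theorem 3.1], $\|R_{22}'X_2\|\le\|AX\|$. This gives the first inequality, and (5.2) gives the second. ∎

Without a gap this bound is weaker than those of [9, 10]. Its point is that no further access to $A$ is needed to choose the permutation.

## 6. IMPLEMENTATION NOTE

The upper bounds come from the pencil (4.1) of order $r$. The lower bounds come from a pencil of order at most $2r$, as follows.

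Let $p=\min(k,r)$. Choose $U\in\mathbb R^{n\times p}$ with orthonormal columns in $E_k$, whose span contains the orthogonal projections of all the $w_i$ onto $E_k$. The range of $[U,W]$ then contains $\mathcal W$ and $e_{k+1},\dots,e_n$. A vector $x$ orthogonal to this range satisfies $P_tx=P_t^Tx=x$ for all $t$, so that $M_0x=\beta^2x$.

Put $F=U^TW$ and $\Lambda=\operatorname{diag}(\delta_{k+1}^2,\dots,\delta_n^2)$. By (2.4), the numbers $\ell_j^2$ consist of $k-p$ copies of $\beta^2$ and the eigenvalues of

$$\begin{pmatrix}\beta^2I&F\Lambda\\ \Lambda F^T&H\end{pmatrix}-\lambda\begin{pmatrix}I&F\\ F^T&\Gamma\end{pmatrix}.$$

Both pencils are formed in $O(nr^2)$ operations, without reference to $A$ or $R$. For $r\ll n$ this is small compared with the $O(n^2r)$ operations of the $r$ steps themselves [1, Section 5].

The assumption of exactness matters. When $W$ is very ill conditioned, as in Example 1, its range is sensitive to small errors in the columns. We make no claim for vectors obtained from a fixed number of inverse iterations with an arbitrary start. The subspace results do survive if each vector comes from one shifted solve with right hand side $e_i$, however inaccurate the shifts, provided that they are ordered underestimates. Let $M_i$ be the leading $i$ by $i$ block of $M$.

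THEOREM 6.1. *Let $A$ have full column rank, let $k\ge1$ and $\beta=\delta_k$, and let $0\le s_n\le\cdots\le s_{k+1}$ with $s_i<\delta_i^2$. For $i>k$, let $w_i\in E_i$ be a unit vector whose first $i$ components are proportional to $(M_i-s_iI)^{-1}e_i$. Then (3.3) holds for all $s\le s_n$, and Corollary 3.1 holds with $s_n$ in place of $\sigma_n^2$.*

*If in addition $\delta_i^2-s_i\ge\epsilon^2$ for all $i>k$, with $\epsilon>0$, and $\|\tilde W-W\|\le\eta$, then for every $x$,*

$$\operatorname{dist}(x,\operatorname{range}\tilde W)\le\left(\frac1\beta+\frac\eta\epsilon\right)\|Ax\|.$$

*Proof.* Since $M_i-s_iI$ is positive definite, $(w_i)_i\ne0$. Define $P_t$ and $M_0$ as before, with $a_i=s_i$ for $k<i\le n$. The vector $w_t$ is orthogonal to $E_{t-1}$ with respect to $M-s_tI$. So (2.6) holds for $B=A$ with the extra term $\gamma_tc_t^2$ on the right, where

$$\gamma_t=\|Aw_t\|^2-s_t\ge\delta_t^2-s_t>0.$$

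Summation gives

$$\|Ax\|^2=x^TM_0x+\sum_{i>k}\gamma_ic_i^2+\left(\|AP_kx\|^2-\beta^2\|P_kx\|^2\right). \tag{6.1}$$

Put $y=Wc'$ with $c_i'=(1-s_i/\beta^2)c_i$. Passing from $x$ to $y$ does not increase the middle term of (6.1) and removes the last. The treatment of $M_0$ in Lemma 3.1 is unchanged, and so (3.1) holds. The same argument applies after $s\le s_n$ is subtracted from $\beta^2$ and all the shifts, and $sI$ from $M$. The proofs of Theorem 3.1 and Corollary 3.1 now give the first assertion.

Finally, (6.1) gives $\|c'\|\le\|c\|\le\|Ax\|/\epsilon$, and (3.1) gives $\|x-y\|\le\|Ax\|/\beta$. The last assertion follows from $\|x-\tilde Wc'\|\le\|x-y\|+\eta\|c'\|$. ∎

With all shifts zero, the range of $W$ is that of the customary basis $N$ of Section 3.

## 7. EXAMPLES

The following examples are derived from the theorems; they are not floating point experiments. By Theorem 2.1 it suffices to specify a record.

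EXAMPLE 1 (continued). Let $k\ge1$, $r\ge2$, and $0<c<1$. Let $T$ be the unit upper triangular matrix of order $r$ with all entries above the diagonal equal to $-c$, as in Kahan's example [1, Example 1]. Let $\hat W$ consist of $k-1$ zero rows, then $c$ times the first row of $T$, and then $T$. Normalizing its columns gives a matrix $W$ that satisfies (2.1) with strict maxima. Take

$$\beta=1,\qquad\delta_{k+1}=\delta,\qquad\delta_{k+2}=\cdots=\delta_n=0.$$

The last column of $\hat WT^{-1}$ is $e_n$, and the top right entry of $T^{-1}$ is $c(1+c)^{r-2}$. Hence $e_n\in\mathcal W$, and (2.4) gives

$$u_{k+1}\ge\|Ae_n\|\ge c(1+c)^{r-2}\delta.$$

Take $c=\frac12$ and $r=42$. Since $u_{k+1}$ is proportional to $\delta$, we can choose $\delta$ so that $u_{k+1}=10^{-3}$. Then $\delta<2\times10^{-10}$, whereas (4.3) gives

$$\ell_{k+1}\ge(1-5\times10^{-7})\,u_{k+1}.$$

For $A=M_0^{1/2}$ we have $\delta_k=\beta$. If the zero values $\delta_i$ are replaced by sufficiently small distinct ones, the run of the algorithm is forced, and the statements in Section 1 remain true by continuity.

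EXAMPLE 2. We show that (4.3) is sharp already for $r=2$. Fix $\mu>0$, let $k$ be large and even, and put $\eta=k^{-1/4}$. In $E_k$ take the orthonormal vectors

$$f=k^{-1/2}(1,1,\dots,1,1,0,0)^T,\qquad h=k^{-1/2}(1,-1,\dots,1,-1,0,0)^T.$$

Let $w_{n-1}$ and $w_n$ be the normalizations of

$$\hat w_{n-1}=f+\eta h+2k^{-1/2}e_{n-1},\qquad\hat w_n=f+2k^{-1/2}e_n.$$

Take $\beta=1$, $\delta_{n-1}=\mu\eta$, and $\delta_n=0$. This record satisfies (2.1).

For fixed $\alpha\ge0$ put $x=\hat w_{n-1}/\eta+\alpha h$. As $k\to\infty$,

$$x^TM_0x=(1-\mu^2\eta^2)\alpha^2+\mu^2\eta^2\|x\|^2\to\alpha^2+\mu^2.$$

Also $x-\hat w_n/\eta=(1+\alpha)h+2\eta(e_{n-1}-e_n)$ and $h\perp w_n$, so the distance from $x$ to the span of $w_n$ tends to $1+\alpha$. Since $M_0w_n=0$, the largest Rayleigh quotient of $M_0$ on the span of $x$ and $w_n$ tends to

$$\frac{\alpha^2+\mu^2}{(1+\alpha)^2}.$$

For $\alpha=0$ this plane is $\mathcal W$, so $u_{n-1}\to\mu$. For $\alpha=\mu^2$ the minimax principle gives $\limsup\ell_{n-1}^2\le\mu^2/(1+\mu^2)$. Thus equality is approached in (4.3) for every value of $u_{n-1}/\beta$.

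EXAMPLE 3. The gain is not confined to contrived matrices. For the matrix of [1, Table 4], $n=10$ and the reported value of $\delta_5$ is $0.4479$. Take $r=5$ and $\beta=0.44$, and assume that the exact $\delta_5$ is at least this large. Then (4.3) confines the optimal intervals as follows.

| $j$ | $\sigma_j$ | Interval reported in [1] | Interval containing $[\ell_j,u_j]$ |
|---|---|---|---|
| 6 | 0.1 | [0.0706, 0.2193] | [0.0975, 0.1027] |
| 7 | 0.01 | [0.0076, 0.0263] | [0.009997, 0.010003] |

For the matrices of [1, Tables 2 and 3], the five smallest singular values all equal $10^{-4}$. With $r=5$ and $\beta=\delta_5$, the choice $s=\delta_n^2$ in (4.2) shows that each of their intervals is a single point.

## 8. CONCLUSION

We have described all matrices that share the exact singular values and vectors computed in $r$ steps of Algorithm RRQR. Their Gram matrices have a least element, given explicitly by (2.3). Its eigenvalues and the Ritz values on the range of $W$ yield the best bounds on the $r$ smallest singular values that the record allows. For singular values well below $\beta$, these bounds and the range of $W$ are accurate to second order, whatever the conditioning of $W$. The restriction to low rank deficiency in [1] is therefore a restriction on the triangular factor. The singular vectors, after at most $2\rho$ steps, reveal a rank deficiency of any dimension $\rho$ that is marked by a gap of order $\sqrt{n\rho}$.
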